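# Implicit Rankings Are Complete for Termination from All States of Quantifier-Free Array Programs over Finite Ordered Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit rankings let a first-order solver check a ranking argument. The ranking must still be found, and nothing guarantees that the available constructors can express one. We give such a guarantee for programs with index variables and arrays of any dimension over finite linearly ordered domains. Guards are quantifier-free and may use the order but not its successor relation, each step updates boundedly many entries, and arrays hold Booleans or ordered data but not indices. For these programs we prove that termination from every state on every finite domain is decidable. Every terminating program has a computable ranking of one fixed shape, DomLex(DomPerm(Bin)), with quantifier-free arguments. Termination from every state under fair scheduling is decidable as well. Allowing either a successor relation or initialized arrays makes termination undecidable.

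## 1 Introduction

A deductive proof of liveness has two parts: finding a ranking and checking that the system reduces it. Lotan and Shoham [1] showed how to carry out the second part in first-order logic (FOL), even when the ranking involves cardinalities or unbounded lexicographic tuples. Their *implicit rankings* are two-state formulas assembled from a few constructors, and each formula guarantees that some ranking function is conserved or reduced.

The first part is left to the user, both in [1] and in its extension to infinite domains [2]. When a proof attempt fails, the property may be false, the user may have chosen badly, or no composition of the constructors may work. For programs with finitely many order-constrained variables this uncertainty has been removed: termination is decidable, and a lexicographic ranking can always be computed [3,4]. Implicit rankings were designed for states that contain unbounded relations, and we know of no published result of this kind for them.

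We prove one. We consider *array programs*, which have a finite control, index variables, and arrays of any dimension that hold Booleans or data. Indices and data are separate finite ordered sorts, and may carry further read-only relations. A step chooses some values, tests a quantifier-free guard, and updates variables and individual entries. There is no successor relation. As in self-stabilization, every state counts as initial.

For each such program we compute one implicit ranking that is conserved by all steps and reduced by every action that cannot occur infinitely often. It uses three of the constructors of [1], once each, and needs no invariant, ghost state or induction axiom. If some action fails to reduce it, the program has an infinite trace on a finite domain.

The main difficulty is to produce that trace. When no ranking exists, linear duality only supplies a collection of steps whose effects cancel on average. We must schedule these steps so that every array entry has the right value when it is read, although a single set of program variables has to carry out all of them. We do this by cloning indices and timing the visits to the clones with the Chinese remainder theorem.

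**Contributions.**

- We prove that termination of array programs from all states over finite domains is decidable, and that rankings of shape DomLex(DomPerm(Bin)) are complete for it (Section 4).
- We show how to turn cancelling steps into a trace, and how to turn separate rankings for the individual domains into one quantifier-free description (Section 5).
- For the same programs, we derive completeness of the basic liveness rule of [1] for universal goals and existential fairness assumptions, and decidability of termination under fair scheduling. We also show that two of our restrictions cannot be dropped (Section 6).

Section 2 gives examples and Section 3 gives background. Section 7 discusses related work. Appendices A–C contain the deferred proofs.

## 2 Motivating Examples

**Example 1.** The following program is the binary counter of [1] with its pointer arithmetic forgotten.

```
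borrow: choose y; assume !a[ptr] & y < ptr; a[ptr] := true;  ptr := y
clear:  choose y; assume a[ptr];            a[ptr] := false; ptr := y
```

It has executions of exponential length, but it terminates. Otherwise, let $b$ be the least index at which `ptr` stands infinitely often. Eventually `borrow` is no longer taken at $b$, and after that `clear` can be taken there at most once.

The other motivating example of [1] can be treated similarly: let a privileged machine other than `bot` pass its privilege to `bot` or to any larger machine. Both abstractions are terminating array programs, so our procedure finds rankings for them, and hence for the original systems.

**Example 2.** The next program has a variable `p` and a two-dimensional array. Each action chooses an index `y`.

```
A: assume !mark[y] & !link[p,y];  mark[y] := true; link[p,y] := true
B: assume  mark[y] & !link[p,y];  mark[y] := false
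C: assume !mark[y] &  link[p,y];  link[p,y] := false
D: assume y < p;                  p := y
```

The effects of A, B and C cancel, so no weighted count of true entries is reduced by all three. Nevertheless the program terminates. The variable `p` eventually stops moving, and then each pair (`mark[y]`, `link[p,y]`) changes at most twice.

Now remove the guard of D. There is still no loop through A, B and C with a single value of `p`. With two values $b,b'$ there is one: take A at $b$, B at $b'$, and C at $b$. Thus cancelling effects may become a real loop only after an index has been cloned, and whether cloning helps depends on how the variables move. In particular, a variable cannot be modelled by a unary marker relation. A state with two markers would admit this loop even with the guard in place.

## 3 Preliminaries

**Implicit Rankings.** We use many-sorted FOL with equality, and primed symbols refer to the post-state. As in [1], a ranking may use enumerated sorts, which have a fixed finite number of named values.

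We need one composition of constructors. Given formulas $\alpha(\vec y,\vec z)$ and $\ell(\vec z^*,\vec z)$ and a number $k$, the ranking
$$\mathrm{DomLex}(\mathrm{DomPerm}(\mathrm{Bin}(\alpha),\vec y,k),\vec z,\ell)=(\varphi_\le,\varphi_<)$$
unfolds to
$$
\begin{aligned}
\psi_\le(\vec z)&=\tilde\exists\sigma.\ \forall\vec y\,\big(\alpha'(\vec y,\vec z)\to\alpha(\sigma\vec y,\vec z)\big),\\
\psi_<(\vec z)&=\tilde\exists\sigma.\ \big[\forall\vec y\,\big(\alpha'(\vec y,\vec z)\to\alpha(\sigma\vec y,\vec z)\big)\wedge\exists\vec y\,\big(\neg\alpha'(\vec y,\vec z)\wedge\alpha(\sigma\vec y,\vec z)\big)\big],\\
\varphi_\le&=\mathrm{order}(\ell)\wedge\forall\vec z\,\big(\psi_\le(\vec z)\vee\exists\vec z^*(\ell(\vec z^*,\vec z)\wedge\psi_<(\vec z^*))\big),\\
\varphi_<&=\varphi_\le\wedge\exists\vec z\,\psi_<(\vec z).
\end{aligned}
$$
Here $\tilde\exists\sigma$ abbreviates first-order quantification over $k$ disjoint, possibly trivial, transpositions of tuples. The formula $\mathrm{order}(\ell)$ says that $\ell$ is the same strict partial order in both states.

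**Fact 1** ([1, Theorem 1])**.** Over a finite domain, there is no infinite sequence of states in which all consecutive pairs satisfy $\varphi_\le$ and infinitely many satisfy $\varphi_<$.

**Ramsey's Theorem for Structures.** An embedding is an isomorphism onto an induced substructure.

**Fact 2** ([5,6])**.** Let $A,B$ be finite linearly ordered structures over a finite relational signature, and let $c\in\mathbb N$. There is a finite linearly ordered structure $C$ such that, for every $c$-colouring of the embeddings $A\to C$, some copy of $B$ in $C$ has all embeddings of $A$ into it coloured alike.

This also holds for two separately ordered sorts. Mark the sorts by a unary predicate and place one before the other. In the resulting $C$, discard ill-sorted tuples and comparisons between the sorts.

**Linear Duality.** We use Stiemke's theorem of the alternative.

**Fact 3** ([7])**.** For a rational matrix $M$, either $Mn=0$ for a rational vector $n$ with all entries positive, or there is a vector $y$ such that $y^{\mathsf T}M$ is nonnegative and nonzero.

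## 4 Ranking Array Programs

### 4.1 Array Programs

**Definition 1.** An *array program* has two sorts, index and data, and a finite signature consisting of:

- *immutable relations* over any sorts, namely a linear order on each sort and any number of unconstrained relations;
- *variables*, which are mutable constants of sort index;
- *arrays*, which are mutable symbols with index arguments and Boolean or data values.

It has finitely many *actions*. An action chooses values for finitely many parameters, assumes a quantifier-free guard, and performs finitely many assignments. Each assignment sets one variable or one array entry to the value of a quantifier-free expression.

Arrays of dimension zero provide the finite control and variables of sort data.

A *background* interprets the sorts and the immutable relations, and is finite unless stated otherwise. A *state* over it also interprets the variables and arrays. A *trace* is an infinite sequence of steps over one finite background, starting in any state. An action is *transient* if no trace takes it infinitely often. The program *terminates* if it has no trace, that is, if all its actions are transient.

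### 4.2 Completeness

**Theorem 1.** *Given an array program, one can compute its set of transient actions. One can also compute quantifier-free formulas $\alpha,\ell$ and a number $k$ such that the ranking*
$$(\varphi_\le,\varphi_<)=\mathrm{DomLex}(\mathrm{DomPerm}(\mathrm{Bin}(\alpha),\vec y,k),\vec z,\ell)$$
*has the following properties:*

1. *every step satisfies $\varphi_\le$;*
2. *every step of a transient action satisfies $\varphi_<$.*

*In particular, it is decidable whether an array program terminates from all states over all finite backgrounds, and if it does, this ranking proves it.*

Properties 1 and 2 will hold over infinite backgrounds too. They are therefore first-order consequences of the axioms for the orders and the enumerated sorts. Finiteness enters the resulting termination proof only through Fact 1.

## 5 Construction of the Ranking

We first define a finite certificate from which the ranking can be read off. We then find weights for each background separately, and finally make these weights uniform. Fix an array program, and let $r\ge1$ bound the dimensions of its arrays. An entry is *over* a set $S$ if all its arguments lie in $S$.

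### 5.1 Instances and Views

**Instances.** Add dummy parameters so that every action has a parameter of each sort. In a step, let $S$ be the set of values of the variables and index parameters. The step reads and writes only the variables and the entries over $S$. The set $S$, the data parameters, and the data stored over $S$ form a sub-background of bounded size.

A *rule* consists of such a sub-background, the restrictions to it of the two states of the step, and the name of the action. Up to isomorphism there are finitely many rules, and they can be computed.

An *instance* $h$ in a background $B$ is a copy of a rule inside $B$. Its *carrier* is its set of elements, its *support* $S_h$ is its set of indices, and its two states are $h^-$ and $h^+$. It *takes* $s$ to $s'$ if $s$ extends $h^-$, $s'$ extends $h^+$, and $s,s'$ agree on all entries not over $S_h$.

Since actions are quantifier-free, the steps of the program are exactly the steps of instances. A rule is *transient* if no trace uses its instances infinitely often. An action is transient exactly when all its rules are.

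**Views.** Let $e$ be a set of at most $r$ indices, possibly empty. The *view* $\langle e,s\rangle$ records $e$, the values of the variables in $s$, and all entries of $s$ over the union of $e$ with those values. Its carrier is the set of elements it mentions.

Two tuples of instances and views have the same *type* if an isomorphism between the sub-backgrounds on their carriers maps one tuple to the other. Tuples of a fixed length have finitely many types.

We work with formal linear combinations of views. The *effect* of an instance $h$ is
$$\delta_h=\sum_{e\subseteq S_h,\ |e|\le r}\big(\langle e,h^-\rangle-\langle e,h^+\rangle\big).$$

A *side effect* of $h$ is a difference $v-v'$, where $v=\langle e,s\rangle$ and $v'=\langle e,s'\rangle$ for some $e\not\subseteq S_h$ and some $s,s'$ such that $h$ takes $s$ to $s'$. Such states exist exactly when $v$ agrees with $h^-$, $v'$ agrees with $h^+$, and $v,v'$ agree on their common entries not over $S_h$. So being a side effect depends only on the type of $(h,v,v')$.

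### 5.2 Certificates

A certificate attaches a weighted count of views to each instance of certain rules, and orders these counts by significance.

**Definition 2.** Let $D$ be a set of rules, and call their instances *$D$-instances*. A *certificate for $D$* consists of:

- a relation $h\prec g$ between $D$-instances, depending only on the type of $(g,h)$;
- integers $u_g(v)$, for $D$-instances $g$ and views $v$, depending only on the type of $(g,v)$.

With $u_g$ extended linearly, we require in every background:

- **(C1)** $\prec$ is a strict partial order.
- **(C2)** $u_g(\delta_g)>0$.
- **(C3)** If $h$ is any instance for which $h\prec g$ fails, then $u_g(\delta_h)\ge0$, and $u_g(\eta)=0$ for every side effect $\eta$ of $h$.

A step may change unboundedly many views. The condition on side effects ensures that only boundedly many of them change weight, so a fixed number of transpositions suffices.

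**Lemma 1.** *From a certificate for $D$ one can compute a ranking of the form in Theorem 1 such that every step satisfies $\varphi_\le$ and every step of a $D$-instance satisfies $\varphi_<$, also over infinite backgrounds. Hence all rules in $D$ are transient.*

*Proof.* The coefficients of an effect or side effect sum to zero. We may therefore add a constant to all weights and assume that they lie in $\{0,\dots,U\}$, with $U\ge1$. Let $a$ bound the size of supports and put $k=2^aU$.

The tuple $\vec z$ codes a $D$-instance $g$ by its rule name and an increasing list of its carrier in each sort, padded with the first element. The tuple $\vec y$ codes a pair $(i,e)$ with $1\le i\le2k$ and $|e|\le r$. It consists of $i$, the number $|e|$, and an increasing list of $e$, padded to length $r$ with the least index of $g$. Rule names and numbers belong to enumerated sorts.

Let $\alpha(\vec y,\vec z)$ hold in $s$ when both tuples are codes and $i\le u_g(\langle e,s\rangle)$. Let $\ell$ express $\prec$ on codes and be false elsewhere. Every element of the view is denoted by a term, so both formulas can be written without quantifiers. Conditions (C1)–(C3) each involve finitely many elements, so they also hold in infinite backgrounds. In particular $\mathrm{order}(\ell)$ holds.

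Suppose $h$ takes $s$ to $s'$, the tuple $\vec z$ codes $g$, and $h\prec g$ fails. By (C3), the truth value of $\alpha$ changes only at pairs $(i,e)$ with $e\subseteq S_h$. At most $k$ pairs become true. The number that become false exceeds the number that become true by $u_g(\delta_h)\ge0$.

Transpose each pair that becomes true with a different pair that becomes false. There are at least $2k$ tuples $\vec y$, so we can add trivial transpositions to reach $k$ disjoint ones. This witnesses $\psi_\le(\vec z)$. If $g=h$, then by (C2) some pair that becomes false is left in place, and we obtain $\psi_<(\vec z)$.

If instead $h\prec g$, the code of $h$ serves as $\vec z^*$. If $\vec z$ is not a code, $\psi_\le(\vec z)$ holds trivially. Thus $\varphi_\le$ holds, and $\varphi_<$ holds when $h$ is a $D$-instance. The last assertion follows from Fact 1. ∎

### 5.3 Weights for a Single Background

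Fix a background $B$ and a set $Z$ of instances in it. We describe how $Z$ acts on each small part of the state by a graph. Graphs are directed multigraphs without isolated vertices, and *components* are weakly connected components.

**Heads and Cells.** The *head* of a state $s$ is the view $\langle\emptyset,s\rangle$. For a head $H$, let $R(H)$ be the set of values of the variables. We say that $H$ *holds* these indices and all subsets of $R(H)$. The *head graph* of $Z$ has an edge from the head of $h^-$ to the head of $h^+$ for each $h\in Z$.

Fix a component $C$ of the head graph. An index is *pinned* if every head of $C$ holds it. Let $P$ be the set of pinned indices. A *cell* is a set $e$ of at most $r$ unpinned indices. Its *value* $s[e]$ consists of the entries whose set of arguments, after removing $P$, is exactly $e$. Every entry belongs to exactly one cell.

In Example 2, once the instances of D are discarded, the value of `p` is pinned. The entries `mark[y]` and `link[p,y]` then belong to the same cell.

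**Cell Graphs.** By induction on $|e|$, we define a graph $G_{C,e}$ whose edges are the instances $h\in C$ with $e\subseteq S_h$. We write $[h]_e$ for the component containing $h$. The source of $h$ is:

- the head of $h^-$, if that head holds $e$;
- otherwise, the *free vertex* $\big(h^-[e],\,([h]_f)_{f\subsetneq e}\big)$.

The target is defined in the same way from $h^+$. Thus $G_{C,\emptyset}$ is $C$ itself. We have
$$[h]_e=[h']_e\quad\Longrightarrow\quad[h]_f=[h']_f\ \text{ for all } f\subseteq e.\tag{1}$$
It suffices to check this when $h,h'$ share a vertex. For a free vertex it holds by definition. A shared head also holds $f$, so it is shared in $G_{C,f}$.

**Definition 3.** The set $Z$ is *balanced* if there are positive rational weights $(n_h)_{h\in Z}$ such that, at every vertex of every graph $G_{C,e}$, the incoming and outgoing weights are equal.

**Lemma 2.** *A balanced set contains no instance of a transient rule.*

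The proof, in Appendix A, clones the unpinned indices twice. The first cloning separates the components of each cell graph, so that the visits to each cloned cell can be arranged in an Euler circuit. These circuits may demand conflicting orders of execution. The second cloning replaces each index $b$ by the residues modulo a prime $p_b$. Visits to a clone of $e$ then recur with period $\prod_{b\in e}p_b$, and their order can be set independently for different cells.

**Lemma 3.** *For every background $B$ and every $N\ge1$, there is a real function $W$ on the views of $B$ such that, for every instance $h$:*

1. *$W(\delta_h)\ge0$, with strict inequality if the rule of $h$ is transient;*
2. *$W(\delta_h)\ge N\,|W(\eta)|$ for every side effect $\eta$ of $h$.*

*Proof.* Consider any set $Z$ of instances, and a state $s$ whose head lies in a component $C$. Define its *position* in $G_{C,e}$ by induction on $|e|$. If the head holds $e$, the position is the head. Otherwise it is the pair consisting of $s[e]$ and the components of the positions of $s$ at all $f\subsetneq e$. It is undefined if one of those positions is undefined or if the pair is not a vertex. The position depends only on $\langle e,s\rangle$.

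Let $h\in C$ take $s$ to $s'$. We claim:

- if $e\subseteq S_h$, the positions of $s$ and $s'$ at $e$ are the source and target of $h$;
- if $e\not\subseteq S_h$, they are equal or both undefined.

Use induction on $|e|$. In the first case, the positions at each $f\subsetneq e$ lie in $[h]_f$, so the definitions of position and of source and target coincide. In the second case, neither head holds $e$, and $s[e]=s'[e]$. By induction, the step changes neither the definedness nor the component of the position at any $f\subsetneq e$. This proves the claim.

Suppose $Z$ is not balanced. Apply Fact 3 to the incidence matrices of all the graphs $G_{C,e}$, stacked so that columns are indexed by $Z$. We obtain numbers on the vertices whose total drop along $h$ is nonnegative for every $h\in Z$, and positive for some $h\in Z$.

Let $w(\langle e,s\rangle)$ be the number at the position of $s$ at $e$. Let it be $0$ if the head lies in no component, if $e$ is not a cell, or if the position is undefined. By the claim, for $h\in Z$ the value $w(\delta_h)$ is the total drop along $h$, and $w$ vanishes on the side effects of $h$.

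Now let $Z_0$ be the set of all instances in $B$. While $Z_t$ is not balanced, take such a function $w_t$ and put
$$Z_{t+1}=\{h\in Z_t: w_t(\delta_h)=0\}.$$
The sets shrink strictly, so we reach a balanced, possibly empty, set $Z_T$. Put $W=\sum_{t<T}\varepsilon^t w_t$.

For $h\in Z_T$, the function $W$ vanishes on $\delta_h$ and on all side effects, and the rule of $h$ is not transient by Lemma 2. For $h\in Z_t\setminus Z_{t+1}$, we have $w_t(\delta_h)>0$ and
$$W(\delta_h)=\varepsilon^t w_t(\delta_h)+O(\varepsilon^{t+1}),\qquad W(\eta)=O(\varepsilon^{t+1}).$$
A sufficiently small $\varepsilon>0$ gives both properties. ∎

### 5.4 Weights for All Backgrounds

The weights of Lemma 3 depend on $B$, and their ratios are unbounded. The next lemma replaces them by finitely many integers.

**Lemma 4.** *Some set of rules containing all transient rules has a certificate.*

The proof is in Appendix B. Roughly, $h\prec g$ when $W(\delta_h)$ is much larger than $W(\delta_g)$, and $u_g$ replaces $W/W(\delta_g)$. Ramsey's theorem cannot make these unbounded values depend on types alone. It can do so, approximately, for their residues modulo a large integer, and that is enough to solve the required linear equations.

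*Proof of Theorem 1.* There are finitely many choices of $D$ and $\prec$. For each, (C1) can be checked on the types of triples. Conditions (C2) and (C3) form a finite homogeneous system of linear constraints with integer coefficients, in which the unknowns are the weights of types. So we can compute a certificate with $D$ as large as possible. By Lemmas 1 and 4, this $D$ is exactly the set of transient rules. It determines the transient actions, and Lemma 1 provides the ranking. ∎

## 6 Consequences and Limits

**Liveness Properties.** The basic rule of [1] proves $\Box\Diamond\beta\to\Diamond\gamma$ for a system with initial formula $\iota$ and transition formula $\tau$. It asks for a formula $\phi$ and an implicit ranking such that the following are valid:
$$\iota\wedge\neg\gamma\to\phi,\qquad \phi\wedge\tau\wedge\neg\gamma'\to\phi'\wedge\varphi_\le,\qquad \phi\wedge\tau\wedge\neg\gamma'\wedge\beta\to\varphi_<.$$

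**Corollary 1.** *Consider an array program with $\iota=\mathit{true}$, an existential sentence $\beta$, and a universal sentence $\gamma$. It is decidable whether $\Box\Diamond\beta\to\Diamond\gamma$ holds over all finite backgrounds. If it does, the rule proves it with $\phi=\neg\gamma$ and a ranking of the form in Theorem 1.*

*Proof.* Replace each action by two copies, one with the extra guard $\neg\gamma$ and one with $\neg\gamma\wedge\beta$. The existential quantifiers become parameters. The property holds exactly when all copies of the second kind are transient. Apply Theorem 1. ∎

**Fair Scheduling.** When indices represent machines, fairness is usually parameterized. Let each action designate one index parameter as its *actor*. A trace is *fair* if every index is the actor of infinitely many steps.

**Corollary 2.** *It is decidable whether an array program has a fair trace, from some state over some finite background.*

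Appendix C reduces this to Theorem 1 by adding a scheduler that is itself an array program.

**Limits.** Two of our restrictions are necessary.

**Proposition 1.** *Termination over all finite backgrounds becomes undecidable if (a) guards may use the successor relation of the index order, or (b) traces must start with all Boolean arrays false.*

*Proof.* For (a), store a word in Boolean arrays of dimension one. A length-preserving string rewriting rule is then an action. Termination of such rewriting systems on all words is undecidable [8].

For (b), the program first builds a list of arbitrary length. It repeatedly chooses an unmarked index, marks it, and links it to the previous index in a two-dimensional array. It then simulates a two-counter machine, representing the counters and the number of simulated steps by variables that move along the list. It blocks on overflow and loops if the machine halts. It has a trace exactly when the machine halts. ∎

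In both extensions nontermination is recursively enumerable. Hence no sound method with effectively checkable proofs is complete for them. Part (a) also covers universal guards, which can express successor.

## 7 Related Work and Concluding Remarks

Liveness of first-order transition systems has been verified by reduction to safety [9], by relational rankings [10], and by synthesis of polynomial rankings [11]. Regular model checking searches for ranking relations given by automata [12]. The closest works to ours are [1], whose constructors we use unchanged, and [2], which extends them to infinite domains. The completeness theorem of [2] concerns its reduction from temporal properties to termination. It does not assert that a constructor ranking exists.

Complete synthesis is known for linear rankings of linear loops [13], where completeness is relative to that class of rankings. Ben-Amram [3,4] obtains rankings for all terminating monotonicity-constraint systems. Those systems have infinite domains and finitely many variables, while ours have finite domains and unbounded arrays. The repeated removal of edges in Lemma 3 follows the decompositions of Karp, Miller and Winograd [14] and of Kosaraju and Sullivan [15].

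Without variables, data and order, array programs are a form of node-preserving graph rewriting. Termination of general graph rewriting is undecidable [16]. Bonfante and Guillaume [17] report undecidability without node creation, for rules with non-local conditions and updates, and give a sound method based on lexicographic weights. Overbeek and Endrullis [18] prove termination by weighted subgraph counting. Each $u_g$ is a count of that kind, but a certificate has unboundedly many counts, indexed and ordered by tuples of elements.

Our certificates are also related to linear algebra over data. Hofman and Lasota [19] treat equations with one ordered datum per coordinate. Ghosh, Hofman and Lasota [20] solve linear programs over unordered data using solutions invariant under permutations, a symmetry that finite orders lack.

Several ingredients of our proofs have precedents. Ramsey's theorem is used to make solutions depend only on types in [21,22]. Colouring by residues comes from the theory of inhomogeneous equations [23]. The colouring by sums in Appendix A resembles the valuation construction of [24]. Explicit schedulers are standard [25].

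Our procedure enumerates types, and we make no claim about its practical efficiency. Dijkstra's protocols, as modelled in [1], use adjacency and lie outside our class. We leave open whether Theorem 1 extends to all stratified signatures, in which the values of one array may index another.

## References

1. R. Lotan, S. Shoham. Implicit rankings for verifying liveness properties in first-order logic. arXiv:2412.13996.
2. R. Lotan, N. Elad, O. Padon, S. Shoham. Verifying first-order temporal properties of infinite-state systems via timers and rankings. arXiv:2601.13325.
3. A. M. Ben-Amram. Size-change termination, monotonicity constraints and ranking functions. arXiv:1005.0253.
4. A. M. Ben-Amram. Monotonicity constraints for termination in the integer domain. arXiv:1105.6317.
5. J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. J. Combin. Theory A 22, 1977.
6. F. Abramson, L. Harrington. Models without indiscernibles. J. Symbolic Logic 43, 1978.
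7. E. Stiemke. Über positive Lösungen homogener linearer Gleichungen. Math. Ann. 76, 1915.
8. A.-C. Caron. Linear bounded automata and rewrite systems: influence of initial configurations on decision properties. TAPSOFT 1991.
9. O. Padon, J. Hoenicke, G. Losa, A. Podelski, M. Sagiv, S. Shoham. Reducing liveness to safety in first-order logic. POPL 2018.
10. K. L. McMillan. Toward liveness proofs at scale. CAV 2024.
11. J. Yao, R. Tao, R. Gu, J. Nieh. Mostly automated verification of liveness properties for distributed protocols with ranking functions. POPL 2024.
12. A. W. Lin, P. Rümmer. Regular model checking revisited. arXiv:2005.00990.
13. A. Podelski, A. Rybalchenko. A complete method for the synthesis of linear ranking functions. VMCAI 2004.
14. R. M. Karp, R. E. Miller, S. Winograd. The organization of computations for uniform recurrence equations. J. ACM 14, 1967.
15. S. R. Kosaraju, G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. STOC 1988.
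16. D. Plump. Termination of graph rewriting is undecidable. Fundam. Inform. 33, 1998.
17. G. Bonfante, B. Guillaume. Non-simplifying graph rewriting termination. arXiv:1302.6334.
18. R. Overbeek, J. Endrullis. Termination of graph transformation systems using weighted subgraph counting. arXiv:2303.07812.
19. P. Hofman, S. Lasota. Linear equations with ordered data. CONCUR 2018.
20. A. Ghosh, P. Hofman, S. Lasota. Orbit-finite linear programming. arXiv:2302.00802.
21. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. J. Symbolic Logic 78, 2013.
22. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. LICS 2015.
23. E. G. Straus. A combinatorial theorem in group theory. Math. Comp. 29, 1975.
24. J. Hubička, M. Konečný, J. Nešetřil. All those EPPA classes (strengthenings of the Herwig–Lascar theorem). Trans. AMS 375, 2022.
25. E.-R. Olderog, K. R. Apt. Fairness in parallel programs: the transformational approach. ACM TOPLAS 10, 1988.

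## A Proof of Lemma 2

Let $Z$ be balanced with weights $n_h$, and let $C$ be a component of its head graph, with pinned set $P$. We construct a trace that uses the rule of every $h\in C$ infinitely often.

Write $G_e$ for $G_{C,e}$. Each $G_e$ carries a positive circulation, so its components are strongly connected. Pinned indices and data are never cloned, and from now on we omit $P$ from $S_h$ and $R(H)$.

### A.1 Walks and Clones

A *walk* is a sequence of instances in which the final head of each is the initial head of the next. All heads in our walks hold $P$. A *moment* is a position between two steps, or at an end of the walk.

A *session* of a cell $e$ is a maximal block of consecutive steps such that $e$ lies in all their supports and is held at every moment between them. Its *change* is the pair consisting of the value of $e$ before its first step and after its last step. A session of $\{b\}$ is called a *stay* of $b$.

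A session of a nonempty cell $e$ lies in one stay of each $b\in e$, and equals the intersection of these stays. Different sessions of $e$ therefore have different tuples of stays.

**Claim 1.** *Suppose that, in an infinite walk, each session of a nonempty cell begins with the value on which the previous session of that cell ended, if there is one. Then the walk is the sequence of steps of a trace.*

*Proof.* Initialize the variables as in the first head. Give each cell the value required by the first instance whose support contains it, and fill the remaining entries arbitrarily.

An instance reads and writes only the variables and the cells within its support. The variables are correct at each step because heads match. Consider two successive instances whose supports contain a cell $e$. If they lie in one session, the value of $e$ is part of their common head. This is always the case for $e=\emptyset$. Otherwise the hypothesis applies. So each instance is enabled in turn. ∎

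A *cloning* replaces each unpinned index $b$ by a nonempty finite set $X_b$. The set $X_b$ forms a consecutive block in the order, and the other immutable relations are pulled back along the projection.

A *section* on a set $S$ of unpinned indices chooses $x_b\in X_b$ for each $b\in S$. A section on $S_h$ determines a *lift* of $h$, which is an instance of the same rule. Sections on a cell $e$ are cells of the new background, and we identify their values with values of $e$.

To lift a walk, choose a clone for each stay. The result is a walk, and its sessions are the lifts of the original sessions.

### A.2 Separating the Components

**Claim 2.** *In some cloning there is a closed walk $\Omega$, consisting of lifts of instances in $C$ and containing a lift of each, with the following properties. For every nonempty cell $\hat e$ contained in the support of a step:*

- *(a) at some moment no element of $\hat e$ is held;*
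- *(b) the changes of the sessions of $\hat e$, with $\Omega$ read cyclically, form a multigraph on values that has an Euler circuit.*

*Proof.* For every two heads $H,H'$ of $C$, fix a walk from $H$ to $H'$ made of two nonempty parts, each passing through all heads of $C$. Choose a set $\mathcal N$ of *names* whose size is at least $3$ and at least the length of each fixed walk. Choose $m$ so that the components of each $G_f$ can be numbered by distinct elements of $\mathbb Z_m$, and fix such numberings.

**The clones.** Let $K$ be the set of pairs $(f,\mu)$, where $f$ is a nonempty cell and $\mu\in\mathcal N^f$. A clone of $b$ consists of a name and a function $K\to\mathbb Z_m$. If a section $x$ has the tuple of names $\mu$ on $f$, its *colour* on $f$ is
$$\sum_{b\in f}x_b(f,\mu).$$
A section on $S\subseteq S_h$ is *proper for $h$* if its colour on every nonempty cell $f\subseteq S$ is the number of $[h]_f$. We use the following extension property.

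> **(E)** All sections on $S\subseteq S_h$ that are proper for $h$ have the same positive number of proper extensions to $S_h$, for any prescribed names on $S_h\setminus S$.

Indeed, each cell $f\subseteq S_h$ with $f\not\subseteq S$ imposes one equation. That equation contains an unassigned unknown with coefficient $1$, and different cells involve disjoint unknowns.

All instances incident with a head $H$ have the same proper sections on $R(H)$, since they share the vertex $H$ in $G_f$ for each cell $f\subseteq R(H)$. By (1), all instances in one component of $G_e$ have the same proper sections on $e$. For nonempty $e$, different components have disjoint sets of proper sections, since their numbers differ.

Let $\hat C$ be the head graph of the proper lifts. By (E), its vertices are all pairs $(H,x)$ with $x$ a proper section on $R(H)$. Divide the weight $n_h$ equally among the proper lifts of $h$. By (E), the weight entering $H$ is divided equally among the vertices $(H,x)$, and so is the weight leaving $H$. We thus have a positive circulation on $\hat C$.

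**The graph $\hat C$ is strongly connected.** Consider vertices $(H,x)$ and $(H',x')$. First suppose that $x_b$ and $x'_b$ have different names for each $b\in R(H)\cap R(H')$.

In the fixed walk from $H$ to $H'$, call the first stay of each $b\in R(H)$ *initial*, and the last stay of each $b\in R(H')$ *final*. No unpinned index is held by all heads. Hence initial stays lie in the first part of the walk and final stays lie in the second.

Assign $x$ to the initial stays and $x'$ to the final ones. Name the remaining stays so that different stays of the same index have different names.

All steps of a session of $f$ lie in one component of $G_f$. Properness therefore imposes one equation for each session of a nonempty cell. Different sessions have different pairs $(f,\mu)$, so their equations have disjoint unknowns. If all stays of a session are initial, or all are final, its equation already holds. Otherwise one of its stays is neither initial nor final, because an initial and a final stay share no step. That stay supplies an unassigned unknown. So the walk has a proper lift from $(H,x)$ to $(H',x')$.

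In the general case, pass through a third vertex whose name at each index differs from those used there by $x$ and $x'$. Such a vertex exists by (E), since $|\mathcal N|\ge3$.

**The walk.** Let $\hat e$ be a nonempty cell in the support of a proper lift, lying over $e$. Let $c$ be the unique component of $G_e$ for which $\hat e$ is proper.

For every ordered pair of free vertices of $c$, choose a directed path between them in $c$ and cut it at its free vertices. Each piece is a walk in $C$ during which $e$ is held at all inner moments and at neither end. By repeated use of (E), the piece has a proper lift in which $e$ is lifted to $\hat e$. Wherever this lift occurs as a block in a walk, it is a session of $\hat e$.

Since $\hat C$ is strongly connected, some closed walk contains all these lifted pieces, for all $\hat e$. Scale the circulation on $\hat C$ so that its weights are integers exceeding the edge counts of this walk. The difference is a positive integer circulation, so we can append an Euler circuit of it. The resulting closed walk $\Omega$ uses every edge of $\hat C$ in proportion to its weight.

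Property (a) holds because $\Omega$ passes through every vertex of $\hat C$, including one whose names differ from those of $\hat e$ at all common indices.

For (b), note that by (1) a free vertex of $c$ is determined by its value. The sessions of $\hat e$ that begin with a given value correspond to the steps through $\hat e$ whose source in $G_e$ is that free vertex. By (E), their number is the outgoing weight of that vertex times a factor depending only on $c$. Likewise, the number of sessions ending with that value is the incoming weight times the same factor. These numbers are equal because $Z$ is balanced. The chosen pieces make the multigraph of changes strongly connected, so it has an Euler circuit. ∎

### A.3 Timing the Visits

Given distinct primes $(p_b)_{b\in J}$ and $b\in e\subseteq J$, write $p_e=\prod_{b'\in e}p_{b'}$, and let $t_{b,e}$ be the inverse of $p_e/p_b$ modulo $p_b$. If $A\equiv a_b\pmod{p_b}$ for all $b\in e$, the Chinese remainder theorem gives
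$$\frac{A}{p_e}\equiv\sum_{b\in e}\frac{a_b\,t_{b,e}}{p_b}\pmod 1.\tag{2}$$

**Claim 3.** *Let $\mathcal E$ be a family of nonempty subsets of a finite set $J$, and let $\varepsilon>0$. There are distinct primes $(p_b)_{b\in J}$ with the following property. For every $b$ and all targets $\theta_e\in\mathbb R/\mathbb Z$, indexed by the sets $e\in\mathcal E$ containing $b$, some integer $a$ makes every $a\,t_{b,e}/p_b$ lie within $\varepsilon$ of $\theta_e$.*

*Proof.* Fix $b$, and consider the torus with one coordinate for each $e\ni b$. By uniform approximation, there is a real trigonometric polynomial $F$ on it that has positive mean and is negative outside the $\varepsilon$-neighbourhood of $0$.

Suppose no nonzero frequency $(k_e)$ of $F$ satisfies
$$\sum_{e\ni b}k_e\,t_{b,e}\equiv0\pmod{p_b}.\tag{3}$$
Then the average of $F\big((a\,t_{b,e}/p_b-\theta_e)_e\big)$ over $a\in\mathbb Z_{p_b}$ equals the mean of $F$. Some term is positive, and it gives the required $a$.

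Multiplying (3) by $\prod_{b'\ne b}p_{b'}$ shows that it holds exactly when $p_b$ divides
$$Q=\sum_{e\ni b}k_e\prod_{b'\in J\setminus e}p_{b'}.$$
The monomials are distinct, so $Q$ is a nonzero polynomial in the primes other than $p_b$.

Choose all the primes independently and uniformly from those in $[L,2L]$. The number of choices tends to infinity with $L$. With probability tending to $1$, the primes are distinct and the value of $Q$ is nonzero. A nonzero value is $O(L^{|J|})$, so it has boundedly many prime factors of size at least $L$. As $p_b$ is independent of $Q$, the probability that it is one of them tends to $0$. There are finitely many indices $b$ and frequencies, so some choice avoids (3) for all of them. ∎

*Proof of Lemma 2.* Take the background and the walk $\Omega$ from Claim 2. Let $\mathcal E$ be the family of nonempty cells contained in supports of its steps, and let $J$ be their union. Repeat $\Omega$ infinitely in both directions, and let $T$ be the shift by one period.

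For each $e\in\mathcal E$, use (a) to fix a *window*: one period that starts and ends at moments when no element of $e$ is held. Every stay of an element of $e$ lies in exactly one translate of this window. Let $\sigma_1,\dots,\sigma_{m_e}$ be the sessions of $e$ in the window, numbered along the Euler circuit from (b).

Choose $\theta_e(I)\in\mathbb R/\mathbb Z$, for the stays $I$ of elements of $e$ in the window, so that
$$\sum_{b\in e}\theta_e\big(I_b(\sigma_j)\big)=-\frac{j}{m_e}\qquad(1\le j\le m_e),\tag{4}$$
where $I_b(\sigma_j)$ is the stay of $b$ containing $\sigma_j$. To see that this is possible, take the sessions in order of time. Each differs from its predecessor in some stay. Since stays are intervals, that stay contains no earlier session of $e$, and its number can be used to satisfy the current equation.

Apply Claim 3 with $\varepsilon<1/(2r\max_e m_e)$, and replace each $b\in J$ by the set of clones $\mathbb Z_{p_b}$. Assign a clone $a(I)$ to each stay $I$ of $b$ so that:

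- $a(TI)=a(I)+1$;
- $a(I)\,t_{b,e}/p_b$ is within $\varepsilon$ of $\theta_e(I)$ whenever $b\in e$ and $I$ lies in the window of $e$.

The first condition leaves one residue to choose for each $T$-orbit of stays of $b$. The orbit has exactly one member in the window of each $e\ni b$. The second condition therefore sets one target for that residue for each such $e$, and Claim 3 meets all these targets at once.

Consider the lifted walk, and fix $e\in\mathcal E$. Identify the sections on $e$ with $\mathbb Z_{p_e}$. Let $A_j$ be the section to which $\sigma_j$ is lifted. By (2) and (4), the point $-A_j/p_e$ is at distance less than $1/(2m_e)$ from $j/m_e$. Hence the residues $-A_1,\dots,-A_{m_e}$ are distinct and occur in this cyclic order modulo $p_e$.

The session $T^n\sigma_j$ lies in the $n$-th translate of the window and is lifted to $A_j+n$. It therefore visits a given section $x$ exactly when
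$$n\equiv x-A_j\pmod{p_e}.$$
So the sessions of $x$ are copies of $\sigma_1,\dots,\sigma_{m_e}$, repeated in this cyclic order. This is the order of the Euler circuit, so each session begins with the value on which the previous one ended.

By Claim 1, any suffix of the lifted walk gives a trace. Its background is finite, and it uses the rule of every $h\in C$ infinitely often. Since $C$ was arbitrary, no instance in $Z$ has a transient rule. ∎

## B Proof of Lemma 4

Fix a background $B_0$ that realizes every type of a tuple of at most four instances and views. A disjoint union of finitely many backgrounds, with the orders extended, will do. For data that depend only on types, it suffices to verify (C1)–(C3) in $B_0$.

**Homogeneous weights.** Fix $N\ge1$. Given a background and a function $W$ from Lemma 3, put $\lambda_g=W/W(\delta_g)$ for each instance $g$ with $W(\delta_g)>0$. For instances $h$ and views $v$, colour
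$$(g,h)\ \text{ by }\ \big\lfloor N\min(\lambda_g(\delta_h),N)\big\rfloor,\qquad (g,v)\ \text{ by }\ \lfloor N\lambda_g(v)\rfloor\bmod N^2.$$
If $W(\delta_g)=0$, give these pairs a special colour. The number of colours depends only on $N$.

Backgrounds are ordered, so the pairs of one type correspond bijectively to the embeddings of one fixed background. Apply Fact 2 once for each type. We obtain a background in which, for any such colouring, some copy of $B_0$ has colours depending only on types. Take $W$ on that background, and pull the functions $\lambda_g$ back to $B_0$. Call them $\lambda^N_g$.

The colour of $(g,g)$ shows that whether $W(\delta_g)>0$ in this copy depends only on the rule of $g$. Let $D_N$ be the set of rules for which it does. It contains all transient rules.

Pass to an infinite sequence of values $N$ along which $D_N$ is a fixed set $D$ and the limits
$$c(g,h)=\lim_N\lambda^N_g(\delta_h)\in[0,\infty]$$
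exist for all $D$-instances $g$ and all instances $h$ in $B_0$. By the first colouring, $c(g,h)$ depends only on the type of $(g,h)$. It is $0$ if $h$ is not a $D$-instance.

**The order.** Put $h\prec g$ when $c(g,h)=\infty$. This is irreflexive because $c(g,g)=1$. It is transitive because, for $D$-instances $g,h,h'$,
$$\lambda^N_g(\delta_{h'})=\lambda^N_g(\delta_h)\,\lambda^N_h(\delta_{h'}).$$
So (C1) holds.

**The weights.** If $c(g,h)$ is finite and $\eta$ is a side effect of $h$, then Lemma 3 gives
$$|\lambda^N_g(\eta)|\le\lambda^N_g(\delta_h)/N\longrightarrow0.$$

Introduce one real unknown for each type of a pair $(g,v)$. For all $g,h$ in $B_0$ with $c(g,h)$ finite, and all side effects $\eta$ of $h$, consider the equations
$$u_g(\delta_h)=c(g,h),\qquad u_g(\eta)=0.$$
They form a finite system $Mu=c$, where $M$ is an integer matrix independent of $N$. We show that it is solvable.

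Let $u^N$ assign to each type of $(g,v)$ its colour divided by $N$. Then $\lambda^N_g(v)$ differs from $u^N_g(v)$ by a multiple of $N$ plus an error smaller than $1/N$. It follows that every coordinate of $Mu^N-c$ is within $o(1)$ of a multiple of $N$.

Let $y$ be an integer vector with $y^{\mathsf T}M=0$. The fixed real number
$$y^{\mathsf T}c=-y^{\mathsf T}(Mu^N-c)$$
is within $o(1)$ of a multiple of $N$ as $N$ grows, so it is $0$. Integer vectors span the left kernel of $M$. Hence $c$ is orthogonal to that kernel, and the system has a real solution.

This solution satisfies (C2) and (C3). Those conditions are finitely many homogeneous linear constraints with integer coefficients. They therefore have a rational solution and, after scaling, an integer one. ∎

## C Proof of Corollary 2

Add Boolean arrays $\mathit{open}[x]$ and $\mathit{fuel}[x,z]$. Call the variables and the index parameters of an original action its *participants*.

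For each participant $t$, give the action a new parameter $z_t$ and the extra guard $\neg\mathit{open}[t]\wedge\mathit{fuel}[t,z_t]$. Before its own assignments, the action now clears every $\mathit{fuel}[t,z_t]$ and sets $\mathit{open}$ at its actor. Also add two actions:

```
refill: choose x, z; assume open[x]; fuel[x,z] := true
close:  choose x;    open[x] := false
```

We show that the given program has a fair trace exactly when some modified original action is not transient. The corollary then follows from Theorem 1.

Suppose there is a fair trace. Since its state space is finite, there is a cycle of some length $L$ in which every index is an actor. Add idle indices until there are at least $L$ indices. Start with all fuel present and all indices closed, and repeat the cycle. After each original step, refill all the fuel of its actor and close it. Participants with equal values use the same $z_t$. An index then spends at most $L$ units of fuel between refills, so the trace never blocks.

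Conversely, suppose a trace takes modified original actions infinitely often. Let $J$ be the nonempty set of indices that participate in infinitely many of these steps. Every $x\in J$ spends fuel infinitely often, so it is refilled infinitely often. Thus $\mathit{open}[x]$ is false infinitely often and true infinitely often. It can become true only when $x$ is an actor.

From some point on, all participants of original steps lie in $J$. Discard the earlier steps, the added actions and arrays, and the indices outside $J$. Guards are quantifier-free, so what remains is a trace of the given program, and it is fair. ∎
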